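\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Markov chains with given dependence and marginal distributions on general state spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stationary Markov chains of any order $d$ with a prescribed dependence function $H$ and a prescribed marginal distribution are constructed on general state spaces.
This settles a conjecture of Sei.
No assumption is needed on a countable space, and continuity of $H$ is enough on a Polish space.
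On an arbitrary space, the chain exists, is unique and satisfies the generalized Pythagorean theorem if $H$ and $e^{dH}$ are integrable under the product of the marginals.
For $d\geq 2$, neither order of integrability can be lowered.
Autoregressive models with arbitrary marginals are obtained as an application.
\end{abstract}

\section{Introduction}

In modeling a stationary time series, it is convenient to choose the marginal distribution and the serial dependence separately.
Sei \cite{Sei2024} showed that this is always possible on a finite state space $\X$.
For any function $H$ on $\X^{d+1}$ and any positive distribution $r$ on $\X$, there is a $d$-th-order Markov kernel
\[
 \exp\bigl(H(x_1,\ldots,x_{d+1})+\kappa(x_2,\ldots,x_{d+1})-\kappa(x_1,\ldots,x_d)-\delta(x_{d+1})\bigr)
\]
whose stationary marginal is $r$.
The proof rests on the Pythagorean theorem of \cite{CCC1987}.
In Section~5.1 of \cite{Sei2024}, the result is conjectured to extend to infinite state spaces under mild conditions.

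Two cases of the conjecture are known.
For $d=1$, the problem is a Schr\"odinger system, for which a general theory is available \cite{Csiszar1975,RT1993,Nutz2022,GNB2022}.
For bilinear $H$ and Gaussian $r$, existence was established by Sukeda and Sei \cite{SS2026}, who developed statistical inference for the model and left the other cases open.
The higher-order problem does not reduce to a Schr\"odinger system, because the joint distribution of $d$ consecutive states is unknown.

We prove the conjecture for every order.
The kernel exists for all $H$ and $r$ if $\X$ is countable, and for all continuous $H$ and all $r$ if $\X$ is Polish.
No moment condition is involved.
For measurable $H$ on an arbitrary space, integrability of $H$ and $e^{dH}$ gives existence, uniqueness and the Pythagorean theorem.
Counterexamples show that, for $d\geq2$, the two functions cannot be replaced by $|H|^s$ with $s<1$ or by $e^{sH}$ with $s<d$, respectively.

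Section~\ref{section:preliminaries} fixes the setting and states a compactness lemma, which lets us pass to the limit from finite state spaces.
Existence and uniqueness are proved in Section~\ref{section:main}.
Section~\ref{section:examples} treats approximation, autoregressive models and the counterexamples.
Some open questions are collected in Section~\ref{section:discussion}.

\section{Compactness lemma for Markov chains}\label{section:preliminaries}

Fix $d\geq1$ and a probability space $(\X,\mathcal{B},r)$.
All functions are measurable and real-valued unless stated otherwise.
On $\X^m$, densities, integrals, the space $L^1$ and convergence in measure refer to the product measure $r^m$, and relations between functions are understood almost everywhere.
Thus $\mathrm{d}x$ stands for $r(\mathrm{d}x)$, and $r$ itself has density $1$.
We write $x_{s:t}=(x_s,\ldots,x_t)$ and
\[
 \Delta\kappa(x_{1:(d+1)})=\kappa(x_{2:(d+1)})-\kappa(x_{1:d})
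\]
for a function $\kappa$ on $\X^d$.

A \emph{Markov kernel} is a strictly positive function $w$ on $\X^{d+1}$ with $\int w(y|x_{1:d})\dd y=1$.
If the integral is at most $1$, we call $w$ a \emph{sub-Markov kernel}.
A \emph{stationary density} of a Markov kernel is a probability density $p$ on $\X^d$ with $\int p(x_{1:d})w(x_{d+1}|x_{1:d})\dd x_1=p(x_{2:(d+1)})$.
It satisfies $p(y)=\int p(x)W(x,y)\dd x$, where $W>0$ is the $d$-step transition density on $\X^d$, so it is positive.
It is also unique: two different ones would satisfy $|p-p'|(y)<\int|p-p'|(x)W(x,y)\dd x$, although both sides have the same integral.
When it exists, the density of $m$ consecutive states of the stationary chain is denoted by $p_w^{(m)}$.

\begin{definition}[\cite{Sei2024,SS2026}]\label{definition:min-info}
For a function $H$ on $\X^{d+1}$, let $E$ be the set of Markov kernels of the form
\begin{align}
 w(x_{d+1}|x_{1:d})=\exp\bigl(H(x_{1:(d+1)})+\Delta\kappa(x_{1:(d+1)})-\delta(x_{d+1})\bigr).
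 \label{eq:form}
\end{align}
Let $M$ be the set of Markov kernels that have a stationary density and satisfy $p_w^{(1)}=1$.
An element of $M\cap E$ is a \emph{minimum information Markov kernel} generated by $H$ and $r$.
\end{definition}

Nothing beyond measurability is required of $\kappa$ and $\delta$.
We call $H$ and $H+\Delta\kappa_0-\delta_0(x_{d+1})$ \emph{equivalent}.
Equivalent functions generate the same kernels, so the existence and uniqueness criteria below need to be checked for only one of them.
Shifting a term that involves at most $d$ consecutive coordinates within the window $x_{1:(d+1)}$ changes $H$ by a function of the form $\Delta\kappa_0$.
In particular, $H+\sum_i a(x_i)$ is equivalent to $H$.

\begin{remark}
If $r$ has a positive density $\rho$ with respect to the counting measure, the Lebesgue measure or another measure $\mu$, then the transition density with respect to $\mu$ is (\ref{eq:form}) with $\delta-\log\rho$ in place of $\delta$.
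Taking $r$ as the base measure therefore loses nothing.
\end{remark}

Let $\Q$ be the set of probability densities $q$ on $\X^{d+1}$ under which $x_{1:d}$ and $x_{2:(d+1)}$ have the same distribution and $x_1$ has distribution $r$.
Define
\[
 I(q)=\int q\log q(x_{d+1}|x_{1:d})\in[0,\infty],
 \qquad J_H(q)=I(q)-\int qH,
\]
where $q(\cdot|\cdot)$ denotes a conditional density.
We use $J_H$ only when $H$ is bounded above.

A function on $\X^m$ is called \emph{simple} if there is a finite measurable partition of $\X$ such that the function is constant on each product of cells.
The finite-state theorem takes the following form.

\begin{lemma}[\cite{Sei2024}]\label{lemma:finite}
If $H$ is simple, there is $w\in M\cap E$ with simple $\kappa$ and $\delta$.
The density $p_w^{(d+1)}$ minimizes $J_H$ over $\Q$.
\end{lemma}

\begin{proof}
Apply Theorem~2 of \cite{Sei2024}, quoted in the introduction, to the set of cells of positive measure, and add $\log r(C)$ to $\delta$ on each cell $C$.
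This gives $w$.
For $q\in\Q$, we have $J_H(q)+\int\delta=I(q)-\int q\log w\geq0$, with equality at $q=p_w^{(d+1)}$.
\end{proof}

The next elementary inequality is the source of the exponent $d$ in our conditions.

\begin{lemma}\label{lemma:entropy}
Every $q\in\Q$ satisfies $\int q\log q\leq d\,I(q)$.
\end{lemma}

\begin{proof}
Since $x_1$ has density $1$, we have $q=\prod_{k=1}^d q(x_{k+1}|x_{1:k})$.
By stationarity, the logarithm of the $k$-th factor has the same mean as $\log q(x_{d+1}|x_{(d+1-k):d})$.
This conditional density is an average of $q(x_{d+1}|x_{1:d})$ over $x_{1:(d-k)}$.
Convexity of $t\log t$ then bounds the mean by $I(q)$.
\end{proof}

We will repeatedly use a product formula.
For $w\in M\cap E$ and $x\in\X^d$, put
\begin{align}
 b=e^{-\delta},\quad \gamma=e^{\kappa},\quad f=p_w^{(d)}/\gamma,\quad g(x)=\gamma(x)\prod_{i=1}^d b(x_i).
 \label{eq:factors}
\end{align}
Multiplying $p_w^{(d)}$ by $d+j$ transition densities, where $j\geq0$, gives
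\begin{align}
 p_w^{(2d+j)}(x,z,y)=f(x)\,g(y)\,K_j(x,z,y)\prod_{i=1}^j b(z_i),
 \quad x,y\in\X^d,\ z\in\X^j.
 \label{eq:product}
\end{align}
Here $\log K_j$ is the sum of $H$ over the $d+j$ windows of length $d+1$ in the sequence $(x,z,y)$.

\begin{lemma}[Compactness lemma]\label{lemma:compactness}
Let $H_n\to H$ in measure, and let $w_n$ be a minimum information Markov kernel generated by $H_n$ and $r$.
Suppose that the densities $p_{w_n}^{(d+1)}$ are uniformly integrable.
Then $H$ and $r$ generate a minimum information Markov kernel $w$ such that, along a subsequence, $w_n\to w$ almost everywhere and $p_{w_n}^{(m)}\to p_w^{(m)}$ almost everywhere and in $L^1$ for all $m\geq d$.
\end{lemma}

Uniform integrability by itself gives only a weak limit, which need not preserve a nonlinear relation such as (\ref{eq:form}).
The point of the lemma is that the functions $\kappa_n$ and $\delta_n$ converge individually, after a normalization.
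The proof is in the Appendix.

To apply the lemma, we approximate $H$ by simple functions.
A measurable function on a product space involves only countably many measurable rectangles.
Hence there are finite $\sigma$-fields $\F_1\subset\F_2\subset\cdots\subset\mathcal{B}$ such that $H$ is $\F^{\otimes(d+1)}$-measurable, where $\F=\sigma(\bigcup_n\F_n)$.
We call $(\F_n)$ a \emph{generating sequence} for $H$.
Let $\Pi_n$ be the conditional expectation given $\F_n^{\otimes(d+1)}$ under $r^{d+1}$.
By martingale convergence, $\Pi_n\phi\to\phi$ almost everywhere and in $L^1$ for every $\F^{\otimes(d+1)}$-measurable $\phi\in L^1$.

\section{Main results}\label{section:main}

\subsection{Existence}

\begin{theorem}\label{theorem:existence}
Let $d\geq1$, a probability space $(\X,\mathcal{B},r)$ and $H:\X^{d+1}\to\mathbb{R}$ satisfy one of the following conditions.
\begin{itemize}
\item[(A)] $|H(x_{1:(d+1)})|\leq\sum_{i=1}^{d+1}a(x_i)$ for some $a:\X\to[0,\infty)$, not necessarily integrable.
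\item[(B)] $e^{dH}\in L^1$, and there is $q\in\Q$ with $I(q)<\infty$ and $\int q|H|<\infty$.
\end{itemize}
Then $H$ and $r$ generate a minimum information Markov kernel $w$.
If (B) holds and $H$ is bounded above, $w$ can be chosen so that $p_w^{(d+1)}$ minimizes $J_H$ over $\Q$.
\end{theorem}

\begin{proof}
In each case we choose simple functions $H_n\to H$, take $w_n$ from Lemma~\ref{lemma:finite}, and show that the densities $p_n=p_{w_n}^{(d+1)}$ are uniformly integrable.
Existence then follows from Lemma~\ref{lemma:compactness}.

Case (A):
Let $A_k=\{a\leq k\}$ and take a generating sequence with $A_k\in\F_k$.
Define $H_n=\Pi_n(H1_{A_n^{d+1}})$.
On $A_k^{d+1}$, we have $H_n=\Pi_n(H1_{A_k^{d+1}})$ for $n\geq k$.
It follows that $H_n\to H$ almost everywhere and that $|H_n|\leq(d+1)k$ on $A_k^{d+1}$ for all $n$.

Put $m=3d+1$ and $\varepsilon_k=m\,r(\X\setminus A_k)$, and fix $k$ with $\varepsilon_k\leq1/2$.
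Use (\ref{eq:product}) for $w_n$ with $j=d+1$, and let
\[
 \tilde p=p_{w_n}^{(m)}1_{A_k^m},
 \qquad u=1_{A_k^m}\,f(x)g(y)\prod_{i=1}^{d+1}b(z_i).
\]
Then $C^{-1}u\leq\tilde p\leq Cu$, where $C=e^{(2d+1)(d+1)k}$ does not depend on $n$.
Each coordinate has distribution $r$ under $p_{w_n}^{(m)}$, so $1-\varepsilon_k\leq\int\tilde p\leq1$.
Thus $U=\int u$ lies in $[1/(2C),C]$.
The $z$-marginal of $u$ is $U\prod_i\hat b(z_i)$, where $\hat b=b1_{A_k}/\int_{A_k}b$.
Since the $z_1$-marginal of $\tilde p$ is at most $1$, we get $U\hat b\leq C$, and hence $\hat b\leq2C^2$.
The $z$-marginal of $\tilde p$ is therefore bounded by $R_k=C^2(2C^2)^{d+1}$.
On the other hand, the $z$-marginal of $p_{w_n}^{(m)}$ is $p_n$.
Consequently,
\[
 \sup_n\int(p_n-R_k)^+\leq\varepsilon_k.
\]
Since $\varepsilon_k\to0$, the sequence $(p_n)$ is uniformly integrable.

Case (B):
We first show that it suffices to have
\begin{align}
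 (e^{dH_n})\ \mbox{uniformly integrable},
 \qquad \sup_nJ_{H_n}(q)<\infty\ \mbox{for some}\ q\in\Q.
 \label{eq:criterion}
\end{align}
Indeed, Lemmas~\ref{lemma:entropy} and \ref{lemma:finite} give
\[
 \int p_n\log\frac{p_n}{e^{dH_n}}\leq d\,J_{H_n}(p_n)\leq d\,J_{H_n}(q).
\]
The negative part of the integrand on the left is at most $e^{dH_n}$.
So there is a constant $C$ such that the integral of $p_n$ over $\{p_n>Re^{dH_n}\}$ is at most $C/\log R$ for all $n$ and $R>1$.
Outside this set, $p_n$ is dominated by $Re^{dH_n}$.
Hence $(p_n)$ is uniformly integrable.

Let $q_1,q_2,\ldots$ be densities with the properties in (B), with repetitions allowed.
If $H$ is bounded above, choose them so that $J_H(q_j)\to\inf_{\Q}J_H$.
Let $T_n$ be the truncation of $H$ to $[-n,n]$.
By bounded convergence, we can take $H_n=\Pi_{k(n)}T_n$ with $k(n)$ so large that
\[
 \int(1+q_1+\cdots+q_n)|H_n-T_n|\leq e^{-dn}/n.
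\]
Then $H_n\to H$ in measure and $\int q_jH_n\to\int q_jH$ for each $j$.
Moreover, $\int|e^{dH_n}-e^{dT_n}|\leq d/n$ and $e^{dT_n}\leq1+e^{dH}$, so $e^{dH_n}\to e^{dH}$ in $L^1$.
This proves (\ref{eq:criterion}).

Finally, suppose $H\leq c$ with $c\geq0$.
Then $H_n\leq c$, and both integrands in
\[
 J_{H_n}(p_n)+c=\int p_{w_n}^{(d)}\,(w_n\log w_n-w_n+1)+\int p_n(c-H_n)
\]
are nonnegative.
Take the subsequence of Lemma~\ref{lemma:compactness}, refined so that $H_n\to H$ almost everywhere.
Fatou's lemma and Lemma~\ref{lemma:finite} give
$J_H(p_w^{(d+1)})\leq\liminf_nJ_{H_n}(p_n)\leq J_H(q_j)$ for every $j$.
\end{proof}

\begin{corollary}\label{corollary:existence}
A minimum information Markov kernel exists for every order $d$ and every probability distribution $r$ in the following cases.
\begin{itemize}
\item[(i)] $\X$ is countable and $H$ is arbitrary.
\item[(ii)] $\X$ is a Polish space and $H$ is a Borel function that is bounded on compact sets, for example a continuous function.
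\end{itemize}
\end{corollary}

\begin{proof}
Case (i) is case (ii) with the discrete topology.
In case (ii), take increasing compact sets $A_k$ with $r(A_k)\to1$.
Put $a(x)=\sup_{A_k^{d+1}}|H|$, where $k$ is the first index with $x\in A_k$.
Then $|H|\leq\max_ia(x_i)$ almost everywhere, and (A) holds.
\end{proof}

\begin{remark}
For $d=1$, equation (\ref{eq:product}) with $j=0$ is the Schr\"odinger system.
Condition (B) is then a finite entropy condition, under which solvability is classical \cite{Csiszar1975,RT1993,Nutz2022}.
Ghosal, Nutz and Bernton \cite{GNB2022} removed this condition for continuous costs on spaces that admit differentiation of measures.
The ideas of taking a limit of discrete problems, and of excluding singular limits by a local comparison with product measures, appear in their work.
Convergence of Schr\"odinger potentials in probability is studied in \cite{NW2023}.
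Our contribution is the case $d\geq2$.
\end{remark}

\subsection{Uniqueness and the generalized Pythagorean theorem}

For $w\in M$ and a sub-Markov kernel $v$, the divergence rate is
\[
 D(w|v)=\int p_w^{(d+1)}\log\frac{w}{v}.
\]
The inequality $\log(w/v)\geq1-v/w$ shows that the negative part of the integrand is integrable, that $D(w|v)\in[0,\infty]$, and that $D(w|v)=0$ only if $w=v$.

On a finite space, the Pythagorean theorem is proved by cancelling the means of $\kappa$ and $\delta$.
Here these means are not known to exist.
For $\kappa$, we use a standard fact from ergodic theory.

\begin{lemma}\label{lemma:coboundary}
Let $q\in\Q$, and let $\phi$ and $\psi$ have $q$-integrable negative parts.
If $\phi-\psi=\Delta\kappa$ for some $\kappa$, then $\int q\phi=\int q\psi$ in $(-\infty,\infty]$.
\end{lemma}

\begin{proof}
The truncation $\kappa_N$ of $\kappa$ to $[-N,N]$ satisfies $\int q\,\Delta\kappa_N=0$ and $(\Delta\kappa_N)^\pm\uparrow(\Delta\kappa)^\pm$.
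Hence $\int q(\Delta\kappa)^+=\int q(\Delta\kappa)^-$.
If $\int q\psi<\infty$, this common value is finite because $(\Delta\kappa)^-\leq\phi^-+\psi^+$, and the claim follows.
The case $\int q\phi<\infty$ is symmetric.
Otherwise both sides are infinite.
\end{proof}

\begin{theorem}\label{theorem:uniqueness}
Let $d\geq1$, a probability space $(\X,\mathcal{B},r)$ and $H:\X^{d+1}\to\mathbb{R}$ satisfy
\begin{itemize}
\item[(C)] $H\in L^1$ and $e^{dH}\in L^1$.
\end{itemize}
Then $M\cap E$ consists of exactly one kernel $w_*$.
Its function $\delta$ is unique and integrable, and its function $\kappa$ is determined up to a constant.
For all $w\in M$ and $v\in E$,
\begin{align}
 D(w|w_*)+D(w_*|v)=D(w|v)\quad\mbox{in}\ [0,\infty].
 \label{eq:Pythagorean}
\end{align}
\end{theorem}

\begin{proof}
Condition (B) holds with $q=1$, so there is $w_*\in M\cap E$.
Denote its function $\delta$ by $\delta_*$.

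We first show that $\delta^-\in L^1$ for every sub-Markov kernel $v$ of the form (\ref{eq:form}).
The product of $v$ over the $d+1$ windows of $(x,z,y)\in\X^d\times\X\times\X^d$ has integral at most $1$.
Its logarithm thus has an integrable positive part.
This logarithm equals $\log K_1(x,z,y)+\phi(x,y)-\delta(z)$ for a finite function $\phi$, and $\log K_1\in L^1$ by (C).
By Fubini's theorem, $(\phi(x,y)-\delta)^+$ is integrable for some fixed $(x,y)$.
Hence $\delta^-\in L^1$.

Let $v$ be such a sub-Markov kernel and let $w\in M$.
The functions $\log(w/w_*)+\delta(x_{d+1})$ and $\log(w/v)+\delta_*(x_{d+1})$ differ by a term of the form $\Delta\kappa$.
Their negative parts are integrable under $p_w^{(d+1)}$.
Lemma~\ref{lemma:coboundary} gives
\begin{align}
 D(w|w_*)+\int\delta=D(w|v)+\int\delta_*.
 \label{eq:identity-1}
\end{align}
Taking $w=w_*$, we obtain
\begin{align}
 \int\delta=D(w_*|v)+\int\delta_*.
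 \label{eq:identity-2}
\end{align}

Next we construct one such $v$ with $\delta\in L^1$.
Put $Z_{d+1}=e^{dH}$ and $Z_k(x_{1:k})=\int Z_{k+1}\dd x_{k+1}$ for $k=d,\ldots,1$.
These functions are positive and finite by (C).
Define
\[
 v(x_{d+1}|x_{1:d})=\prod_{k=1}^d\left(\frac{Z_{k+1}(x_{(d+1-k):(d+1)})}{Z_k(x_{(d+1-k):d})}\right)^{1/d}.
\]
This is a geometric mean of $d$ probability densities in $x_{d+1}$, so it is a sub-Markov kernel.
If the $k$-th factor is shifted to the coordinates $x_{1:(k+1)}$, the product telescopes to $e^HZ_1(x_1)^{-1/d}$.
Therefore $v$ has the form (\ref{eq:form}) with $\delta=d^{-1}\log Z_1$.
This function is integrable, since $\int H\dd x_{2:(d+1)}\leq\delta\leq Z_1/d$ by Jensen's inequality and $\log t\leq t$.
Now (\ref{eq:identity-2}) shows that $\int\delta_*<\infty$, so $\delta_*\in L^1$.

For general $v\in E$, substitute (\ref{eq:identity-2}) into (\ref{eq:identity-1}) and cancel the finite term $\int\delta_*$.
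This gives (\ref{eq:Pythagorean}).
If $w\in M\cap E$, the choice $v=w$ yields $D(w|w_*)=0$, so $w=w_*$.

Finally, the differences $\kappa_0$ and $\delta_0$ between two representations of $w_*$ satisfy $\Delta\kappa_0=\delta_0(x_{d+1})$.
Summing over $d$ windows, we get $\kappa_0(x)=\kappa_0(y)-\sum_i\delta_0(y_i)$ for almost all $(x,y)\in\X^{2d}$.
Thus $\kappa_0$ is constant and $\delta_0=0$.
\end{proof}

\begin{corollary}\label{corollary:uniqueness}
If (A) holds with $a\in L^1$, then all conclusions of Theorem~\ref{theorem:uniqueness} hold.
\end{corollary}

\begin{proof}
The equivalent function $H-\sum_ia(x_i)$ is nonpositive and integrable.
Passing to it changes $\delta$ by the integrable function $-(d+1)a$.
\end{proof}

\section{Approximation and examples}\label{section:examples}

\subsection{Computation by finite partitions}

The kernel generated by a simple function can be computed by Algorithm~1 of \cite{Sei2024}.
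The next result justifies the use of that algorithm after discretization.

\begin{corollary}\label{corollary:approximation}
Assume (C), take any generating sequence for $H$, and let $w_n$ be the kernel generated by $H_n=\Pi_nH$ and $r$.
Then $p_{w_n}^{(m)}\to p_{w_*}^{(m)}$ in $L^1$ for every $m$.
If $|H-H_n|\leq\sum_i\eta_n(x_i)$ with $\eta_n\in L^1$, then
\[
 D(w_*|w_n)+D(w_n|w_*)\leq2(d+1)\int\eta_n.
\]
\end{corollary}

\begin{proof}
We have $e^{dH_n}\leq\Pi_ne^{dH}$ and $J_{H_n}(1)=-\int H$, so (\ref{eq:criterion}) holds.
Lemma~\ref{lemma:compactness} applies to every subsequence, and the limit is always $w_*$ by Theorem~\ref{theorem:uniqueness}.
This proves the convergence.
For the bound, Lemma~\ref{lemma:coboundary} gives
\begin{align*}
 D(w_*|w_n)&=\int p_{w_*}^{(d+1)}(H-H_n)-\int(\delta_*-\delta_n),\\
 D(w_n|w_*)&=\int p_{w_n}^{(d+1)}(H_n-H)+\int(\delta_*-\delta_n).
\end{align*}
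Add the two equations and use the marginal condition.
\end{proof}

\subsection{Autoregressive models}

\begin{example}[Autoregressive models with arbitrary marginals]\label{example:AR}
Let $\X=\mathbb{R}^k$ and $H=\sum_{j=1}^dx_{d+1-j}^\top\Theta_jx_{d+1}$ with arbitrary $k\times k$ matrices $\Theta_j$.
By Corollary~\ref{corollary:existence}, a stationary chain with this dependence exists for every $r$, including the Cauchy distribution.
If $r$ has finite second moments, the chain is unique by Corollary~\ref{corollary:uniqueness}.
This covers the binomial marginals of \cite{Sei2024} and the Gaussian marginals of \cite{SS2026}, as well as Poisson, negative binomial, gamma and mixed discrete--continuous marginals.
\end{example}

Some restriction on the tails is needed for uniqueness, even in this model.

\begin{example}[An integer-valued model with two kernels]\label{example:two}
Let $d=2$ and
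\begin{gather*}
 \X=\{1,\pm2,\pm4,\pm8,\ldots\},\qquad r(\{x\})=\frac{1}{3|x|},\\
 H=-20x_2x_3-10x_1x_3.
\end{gather*}
With $S=x_1+x_2+x_3$, the function $H$ is equivalent to $H_c=-5(S-c)^2$ for both $c=0$ and $c=1$.
We use a pair of couplings due to Puccetti et al.\ \cite[Example~2.6]{PRWW2019}.
Let $N$ take the value $k\geq0$ with probability $2^{-k-1}$.
Let $q_0$ and $q_1$ be the densities of uniformly random permutations of
\[
 (2^N,2^N,-2^{N+1})\quad\mbox{and}\quad(1,2^{N+1},-2^{N+1}),
\]
respectively.
Both are exchangeable with marginal $r$, so they belong to $\Q$.
Under $q_c$ we have $S=c$.
Since $q_c(x_3|x_{1:2})\leq1/r(\{x_3\})$,
\[
 J_{H_c}(q_c)=I(q_c)\leq\sum_x\frac{\log(3|x|)}{3|x|}=\log3+\frac43\log2<\frac52.
\]
The last assertion of Theorem~\ref{theorem:existence}, applied to $H_c$, gives a kernel $w_c$ with $\int p_{w_c}^{(3)}(S-c)^2<1/2$.
But $S^2+(S-1)^2\geq1$ because $S$ is an integer.
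Hence $w_0\neq w_1$, although both are generated by $H$ and $r$.
\end{example}

\subsection{Sharpness of the conditions}

For a single random vector with prescribed marginals, integrability of $H$ and $e^H$ is sufficient in any dimension \cite{SY2023}.
The analogous statement for Markov chains is false when $d\geq2$.

\begin{example}[The exponent of $e^H$]\label{example:upper}
Let $r$ be the uniform distribution on $[0,1]$, and let
\[
 H=-\frac1d\sum_{i=1}^d\log|x_{i+1}-x_i|.
\]
Then $H\in L^1$, and successive integration shows that $e^{sH}\in L^1$ for every $s<d$.
We claim that $M\cap E=\emptyset$.
Replace $H$ by the equivalent function $-\log|x_{d+1}-x_d|\geq0$.
If a kernel existed, (\ref{eq:product}) with $j=2$ and the bound $K_2\geq|z_1-z_2|^{-1}$ would give
\[
 \iint\frac{b(z_1)b(z_2)}{|z_1-z_2|}\dd z_1\dd z_2<\infty.
\]
Choose $\varepsilon>0$ such that $A=\{b\geq\varepsilon\}$ has positive measure.
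The integral is at least $\varepsilon^2\int_0^1t^{-1}r(A\cap(A+t))\dd t$.
This is infinite, since $r(A\cap(A+t))\to r(A)$ as $t\to0$.
\end{example}

Existence can also fail when $H\leq0$.
In the last example, $|H|^s\in L^1$ for all $0<s<1$.
In addition, $\X$ is an increasing union of sets $A_n$ such that $H$ has finite moments of all orders on $A_n^{d+1}$.
So the first requirement in (C) is sharp, the second requirement in (B) cannot be dropped, and the local boundedness expressed by (A) cannot be relaxed to local moment conditions.
The idea is that a rare state $k$ starts a countdown of length about $k$.
The counter is stored in pairs of consecutive states, and the countdowns take more time than the marginal distribution allows.

\begin{example}[The exponent of $H$]\label{example:lower}
Let $d=2$.
For $k\geq1$, let $\nu_k$ be the least prime exceeding $\exp(\log^2k)$, so that $\nu_k\leq2\exp(\log^2k)$.
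Let $\lambda$ be the product of the uniform distributions on $\Omega=\prod_{k\geq1}(\mathbb{Z}/\nu_k\mathbb{Z})^{2k}$.
The state space is the disjoint union $\X=\Omega\cup\{0,1,2,\ldots\}$, with
\[
 r=\frac{\lambda}{2}\ \mbox{on}\ \Omega,\qquad r(\{k\})=\frac{1}{2(k+1)(k+2)}.
\]
For $x,y\in\Omega$, let $\phi_k(x,y)$ be $1$ if their $k$-th components have inner product $0$ modulo $\nu_k$, and $0$ otherwise.
Let $\ell(x,y)$ be the largest $k$ with $\phi_k(x,y)=1$, if there is a largest one.
For an integer state $k$, put $\ell(k,y)=k$ for all $y\in\X$.
In all remaining cases put $\ell=0$.
Call $(x,y,z)$ \emph{regular} if $y\in\Omega$ and $\ell(y,z)=\ell(x,y)-1$.
With $V(k)=k\log^3(k+1)$, define
\[
 H(x,y,z)=\begin{cases}0&\mbox{if $(x,y,z)$ is regular},\\-V(\ell(x,y))&\mbox{otherwise}.\end{cases}
\]

We start with a standard Fourier estimate for inner products.
Regard functions on $\Omega^2$ as integral operators on $L^2(\lambda)$.
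Expanding $\phi_j$ in additive characters and using Parseval's identity gives $\|\phi_j-1/\nu_j\|_{\rm op}\leq\nu_j^{-j}\leq2^{-j}$.
For $k\geq1$, the function $1_{\{\ell=k\}}=\phi_k\prod_{j>k}(1-\phi_j)$ is a tensor product of operators of norm at most $1$.
Replacing the factors by constants one at a time, we obtain
\[
 \|1_{\{\ell=k\}}-\sigma_k\|_{\rm op}\leq2^{1-k},
 \qquad\sigma_k=\frac1{\nu_k}\prod_{j>k}\Bigl(1-\frac1{\nu_j}\Bigr)\asymp e^{-\log^2k}.
\]
In particular, $\lambda^2(\ell=k)\leq\sigma_k+2^{1-k}$, so $\ell$ has finite moments of all orders on $\Omega^2$.
Also $\sum_kr(\{k\})V(k)^s<\infty$ for $0<s<1$.
This proves the stated integrability, with $A_n=\Omega\cup\{0,\ldots,n\}$.
By Chebyshev's inequality, there is $k_0$ such that, for $k\geq k_0$ and every $U\subset\Omega$ with $\lambda(U)\geq1/2$,
\begin{align}
 \lambda\bigl\{y:\ \lambda\{z\in U:\ell(y,z)=k\}\geq\sigma_k/4\bigr\}\geq3/4.
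 \label{eq:expansion}
\end{align}

Suppose that $w\in M\cap E$, and use the notation (\ref{eq:factors}).
The normalization of $w$ reads
\begin{align}
 \gamma(x,y)=\int e^{H(x,y,z)}b(z)\gamma(y,z)\dd z.
 \label{eq:eigen}
\end{align}
Hence $\gamma(x,y)=\gamma(\ell(x,y),y)$.
With $G(y)=\int b(z)\gamma(y,z)\dd z=\gamma(0,y)$, we also have $\gamma(x,y)\geq e^{-V(\ell(x,y))}G(y)$.
Rescale $\gamma$ so that $G(0)=\int bG=1$.
For $y\in\Omega$, we have $\gamma(y,0)=\gamma(0,0)=1$, and so $G(y)\geq c:=r(\{0\})b(0)>0$.
It follows that $B:=\int_\Omega b\leq1/c$ and that $\gamma(k_0,\cdot)\geq ce^{-V(k_0)}$ on $\Omega$.

Choose $\varepsilon>0$ with $\lambda(b\geq\varepsilon)\geq3/4$.
Keeping only regular triples in (\ref{eq:eigen}) gives
\[
 \gamma(k+1,y)\geq\int_{\{z\in\Omega:\,\ell(y,z)=k\}}b(z)\gamma(k,z)\dd z,\quad y\in\Omega.
\]
Suppose that $k\geq k_0$ and $\lambda(\gamma(k,\cdot)\geq\theta)\geq3/4$.
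Applying (\ref{eq:expansion}) to the set where $b\geq\varepsilon$ and $\gamma(k,\cdot)\geq\theta$, we get $\lambda(\gamma(k+1,\cdot)\geq\theta\varepsilon\sigma_k/8)\geq3/4$.
By induction, there is a constant $C$ such that
\begin{align}
 G(k)=\int b(z)\gamma(k,z)\dd z\geq\exp(-Ck\log^2k)
 \label{eq:G}
\end{align}
for all large $k$.

Let $(X_t)_{t\in\mathbb{Z}}$ be the stationary chain.
Since $H(x,k,z)$ does not depend on $z$, the density of $X_{1:t}$ given $X_0=k$ is
\[
 \frac{\gamma(x_{t-1},x_t)}{G(k)}\prod_{i=1}^tb(x_i)\prod_{i=2}^te^{H(x_{i-2},x_{i-1},x_i)},\qquad x_0=k.
\]
Let $\tau$ be the first $t\geq2$ such that $(X_{t-2},X_{t-1},X_t)$ is not regular, and put $m=\lfloor k/2\rfloor$.
If $\tau=t\leq m+1$, then $X_1,\ldots,X_{t-2}\in\Omega$ and $\ell(X_{t-2},X_{t-1})=k+2-t\geq m$.
Integrating over $x_t$ and $x_{t-1}$ with $\int bG=1$, and then over the other variables, we find
\[
 \Pr(\tau\leq m+1\mid X_0=k)\leq\frac{e^{-V(m)}}{G(k)}\sum_{t=2}^{m+1}B^{t-2}.
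\]
This tends to $0$ by (\ref{eq:G}), because $V(m)\sim(k/2)\log^3k$.
If $\tau>m+1$, then $X_1,\ldots,X_m\in\Omega$.
So, for all large $k$ and $1\leq j\leq\lfloor k/2\rfloor$, the event
\[
 \{X_{-j}=k,\ X_{-j+1}\in\Omega,\ldots,X_0\in\Omega\}
\]
has probability at least $r(\{k\})/2$.
These events are disjoint for different pairs $(j,k)$, whereas $\sum_k\lfloor k/2\rfloor r(\{k\})=\infty$.
This contradiction proves $M\cap E=\emptyset$.

For $d>2$, apply the same $H$ to the last three coordinates.
Repeated use of the normalization of $w$ shows that $\kappa$ depends only on its last two arguments, which reduces the problem to $d=2$.
\end{example}

\section{Discussion}\label{section:discussion}

\subsection{Heavy-tailed marginals}

Theorems~\ref{theorem:existence} and \ref{theorem:uniqueness} give sufficient conditions with optimal exponents, but they do not characterize existence or uniqueness.
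In the autoregressive model, a finite second moment implies uniqueness, while the marginal in Example~\ref{example:two} has finite moments of every order less than $1$.
We do not know whether a finite mean is enough.

\subsection{Statistical modeling}

Corollary~\ref{corollary:uniqueness} has a direct consequence for the models of \cite{SS2026}.
Let $H=\sum_k\theta_kh_k$, where each $|h_k|$ is bounded by $\sum_ia(x_i)$ with $a\in L^1$.
Then every parameter vector $\theta$ determines exactly one stationary chain with marginal $r$.
The parameter space thus needs no stationarity constraint, whether or not $r$ is Gaussian.
Rates of mixing, which would be useful for the asymptotic theory of estimators, remain to be studied.

\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lemma:compactness}}

Call a sequence of nonnegative functions $\phi_n$ on a probability space \emph{tight} if the measure of $\{\phi_n>R\}$ tends to $0$ as $R\to\infty$, uniformly in $n$.
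Sequences of probability densities are tight, and so are sequences that converge in measure to a finite limit.
Products of tight sequences are tight.

We begin with a consequence of the compactness of Hilbert--Schmidt operators.
Compactness of integral operators was used for Schr\"odinger systems with bounded data in \cite{CL2020}.

\begin{lemma}\label{lemma:operator}
Let $(S,\mu)$ and $(T,\nu)$ be probability spaces.
Let $f_n$, $g_n$ and $K_n$ be positive functions on $S$, $T$ and $S\times T$, respectively.
Suppose that $K_n$ converges in measure to a finite function $K$, that $(1/f_n)$ and $(g_n)$ are tight, and that the functions $f_n(s)K_n(s,t)g_n(t)$ are uniformly integrable.
Then $h_n(s)=\int K_n(s,t)g_n(t)\,\nu(\mathrm{d}t)$ has a subsequence that converges in measure.
\end{lemma}

\begin{proof}
Put $h_n^R=\int(K_n\wedge R)(g_n\wedge R)\dd\nu$.
For fixed $R$, we have $K_n\wedge R\to K\wedge R$ in $L^2$, and the operator with kernel $K\wedge R$ is compact.
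Hence $(h_n^R)_n$ is relatively compact in $L^2(\mu)$.
For $\varepsilon,\eta>0$,
\[
 \mu(h_n-h_n^R>\varepsilon)\leq\mu(f_n<\eta)+\frac1{\varepsilon\eta}\iint_{\{K_n>R\}\cup\{g_n>R\}}f_nK_ng_n\dd\mu\dd\nu.
\]
The right side is small uniformly in $n$ if we first take $\eta$ small and then $R$ large.
Thus $(h_n)$ is totally bounded in the complete metric of convergence in measure.
\end{proof}

We now prove Lemma~\ref{lemma:compactness}.
Attach a subscript $n$ to the quantities in (\ref{eq:factors}) and (\ref{eq:product}) for $w_n$.
Write $p_n^{(m)}=p_{w_n}^{(m)}$, and let $P_n$ denote probabilities under these densities.
For each $j$, we have $K_{n,j}\to K_j$ in measure, so $(K_{n,j})_n$ and $(1/K_{n,j})_n$ are tight.
Define $\beta_n(x)=f_n(x)/\prod_ib_n(x_i)$, so that
\begin{align}
 p_n^{(d)}=f_n\gamma_n=\beta_ng_n=\beta_n\gamma_n\prod_{i=1}^db_n(x_i).
 \label{eq:pd}
\end{align}
Both marginals of $p_n^{(2d)}$ on $\X^d\times\X^d$ equal $p_n^{(d)}$.
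By (\ref{eq:product}), this means
\begin{align}
 \gamma_n(x)=\int K_{n,0}(x,y)g_n(y)\dd y,
 \qquad\beta_n(y)=\int f_n(x)K_{n,0}(x,y)\dd x.
 \label{eq:system-1}
\end{align}
The condition $p_n^{(1)}=1$ becomes
\begin{align}
 \frac1{b_n(x_1)}=\int\beta_n(x_{1:d})\gamma_n(x_{1:d})\prod_{i=2}^db_n(x_i)\dd x_{2:d},
 \label{eq:system-2}
\end{align}
where the integral is over a one-point space if $d=1$.

\emph{Step 1: Uniform integrability of all blocks.}
Uniform integrability of $(p_n^{(m)})_n$ means that $\sup_nP_n(p_n^{(m)}>R)\to0$ as $R\to\infty$.
It holds for $m=d+1$ by assumption, and for smaller $m$ by marginalization.
For larger $m$, the density $p_n^{(m)}$ is a product of finitely many shifts of $p_n^{(d+1)}$ and $1/p_n^{(d)}$.
Since $P_n(1/p_n^{(d)}>R)\leq1/R$, stationarity gives the property for every $m$.
In particular,
\begin{align}
 \lim_{R\to\infty}\sup_nP_n(\phi_n>R)=0\quad\mbox{if $(\phi_n)$ is tight on $(\X^m,r^m)$}.
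 \label{eq:transfer}
\end{align}

\emph{Step 2: Upper bounds.}
We have $P_n(p_n^{(2d)}\geq1/2)\geq1/2$.
By uniform integrability, there is $c>0$ with $r^{2d}(p_n^{(2d)}\geq1/2)\geq3c$ for all $n$.
Since $(K_{n,0})$ is tight, there is $\eta\in(0,1]$ such that
\[
 r^{2d}\bigl(f_n(x)g_n(y)\geq\eta\bigr)\geq2c\quad\mbox{for all $n$}.
\]
Adding a constant to $\kappa_n$ multiplies $g_n$ and divides $f_n$ by the same number.
Choose the constant so that $r^d(f_n>1)\leq c\leq r^d(f_n\geq1)$.
The event $f_n(x)g_n(y)\geq\eta$ implies $f_n(x)>1$ or $g_n(y)\geq\eta$.
Therefore
\begin{align}
 r^d(f_n\geq\eta)\geq c,\qquad r^d(g_n\geq\eta)\geq c.
 \label{eq:mass}
\end{align}
The sequences $f_n(x)g_n(y)=p_n^{(2d)}/K_{n,0}$ and $f_n(x)b_n(z)g_n(y)=p_n^{(2d+1)}/K_{n,1}$ are tight.
Their factors are independent under the product measure, so (\ref{eq:mass}) gives
\begin{align*}
 c\max\{r^d(f_n>R),\,r^d(g_n>R)\}&\leq r^{2d}\bigl(f_n(x)g_n(y)>\eta R\bigr),\\
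 c^2\,r(b_n>R)&\leq r^{2d+1}\bigl(f_n(x)b_n(z)g_n(y)>\eta^2R\bigr).
\end{align*}
Hence $(f_n)$, $(g_n)$ and $(b_n)$ are tight.

\emph{Step 3: Lower bounds.}
The middle coordinate $z$ has distribution $r$ under $p_n^{(2d+1)}$.
Thus (\ref{eq:product}) yields
\[
 r(b_n<\varepsilon)=P_n(b_n(z)<\varepsilon)\leq P_n\bigl(f_n(x)g_n(y)K_{n,1}>R\bigr)+\varepsilon R.
\]
By (\ref{eq:transfer}), the sequence $(1/b_n)$ is tight.
Next, if $x$ satisfies $r^d\{y:K_{n,0}(x,y)<\varepsilon\}\leq c/2$, then $\gamma_n(x)\geq\varepsilon\eta c/2$ by (\ref{eq:system-1}) and (\ref{eq:mass}).
Markov's inequality gives
\[
 r^d(\gamma_n<\varepsilon\eta c/2)\leq\frac2c\,r^{2d}(K_{n,0}<\varepsilon).
\]
So $(1/\gamma_n)$ is tight, and the same argument applies to $(1/\beta_n)$.
Recall that $f_n=\beta_n\prod_ib_n(x_i)$ and $g_n=\gamma_n\prod_ib_n(x_i)$.
We conclude that the five sequences $b_n,\beta_n,\gamma_n,f_n,g_n$ and their reciprocals are all tight.

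\emph{Step 4: Passage to the limit.}
Apply Lemma~\ref{lemma:operator} to the two equations in (\ref{eq:system-1}).
In both cases the required uniform integrability is that of $p_n^{(2d)}$.
Along a subsequence, $\gamma_n\to\gamma$ and $\beta_n\to\beta$ in measure.
Apply the lemma once more to (\ref{eq:system-2}), with $b_n(x_1)$, $\beta_n\gamma_n$ and $\prod_{i\geq2}b_n(x_i)$ in the roles of $f_n$, $K_n$ and $g_n$.
Their product is $p_n^{(d)}$, which is uniformly integrable.
Thus $1/b_n$ converges in measure along a further subsequence.
All three limits are finite and strictly positive by Step~3, so we can write the last one as $1/b$.

Refine the subsequence so that $H_n$, $b_n$, $\beta_n$ and $\gamma_n$ converge almost everywhere.
Define $w$ by (\ref{eq:form}) with $\kappa=\log\gamma$ and $\delta=-\log b$, and put $p=\beta\gamma\prod_ib(x_i)>0$.
Then $w_n\to w$ almost everywhere.
By (\ref{eq:pd}) and Step~1, we have $p_n^{(d)}\to p$ and $p_n^{(d+1)}\to pw$ almost everywhere and in $L^1$.
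Marginalization is continuous in $L^1$, so
\begin{gather*}
 \int p(x_{1:d})w(x_{d+1}|x_{1:d})\dd x_{d+1}=p(x_{1:d}),\\
 \int p(x_{1:d})w(x_{d+1}|x_{1:d})\dd x_1=p(x_{2:(d+1)}),
 \qquad\int p(x_{1:d})\dd x_{2:d}=1.
\end{gather*}
Since $p>0$, the first equation shows that $w$ is a Markov kernel.
The other two show that $w\in M$.
Finally, for each $m\geq d$, the density $p_n^{(m)}$ converges to $p_w^{(m)}$ almost everywhere, and in $L^1$ by Step~1.
\qed

\end{document}
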